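# Local Minima of $k$-medians Can Ignore the Clusters at Any Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Zhang and Chen proved that, for a well-separated mixture, every local minimum of the population $k$-means objective is built from many-fit-one and one-fit-many associations, apart from almost-empty cells. They expected similar results for many other clustering formulations. We determine how far this extends among coordinatewise losses ranging from the absolute loss to the squared loss. The structure survives if and only if the influence function $\psi$ of the loss is unbounded.

When $\psi$ is bounded, as for $k$-medians and the Huber loss, the failure can be total. For $k$ spherical Gaussians centered at $\Delta e_1,\dots,\Delta e_k$, with $k$ large and $\Delta$ *arbitrary*, there is a local minimum whose $k$ cells have equal masses up to logarithmic factors and whose labels are nearly independent of the true ones. When $\psi$ is unbounded, we prove a structure theorem and find its scale: in fixed dimension $d\ge2$, the largest distance $R$ from which a fitted center can claim about half of a cluster satisfies $\psi(R)\asymp k$.

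## 1 Introduction

A center-based clustering method takes data $x_1,\dots,x_n\in\mathbb R^d$ and seeks centers $\beta=(\beta_1,\dots,\beta_m)$ that minimize
$$
G_n(\beta):=\frac1n\sum_{j=1}^n\min_{i\in[m]}\ell(x_j-\beta_i),\qquad \ell(y):=\sum_{r=1}^d h(y_r).
$$
The choice $h(t)=t^2/2$ gives $k$-means, and $h(t)=|t|$ gives $k$-medians [9]. Between them lie the Huber loss [10] and the Minkowski losses $|t|^p/p$ with $1<p<2$. We call $\psi=h'$ the *influence function*. A bounded $\psi$ limits the pull of any one observation on a center, which is the usual reason to abandon the squared loss.

All of these objectives are non-convex. For $k$-means, Qian, Zhang and Chen [1] showed that the resulting local minima are nevertheless informative. Under a well-separated mixture, a population local minimum divides into disjoint groups. In each group, either some fitted centers sit near one true center, or one fitted center sits near the mean of several true centers. Any remaining center has an almost empty cell. The concluding section of [1] anticipates such results for a much wider, unspecified, class of formulations.

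In this paper we find the boundary of that class within a family containing all the losses above. The losses that fall outside it are exactly those with bounded influence.

### 1.1 Main Contributions

We work with the population objective under a balanced mixture of $k$ Gaussians with identity covariance.

**Existence of uninformative local minima.** Our main result is a counterexample that no amount of separation removes.

**Theorem (Informal).** *Let $\psi$ be bounded, let $k$ be large, and place the true centers at $\Delta e_1,\dots,\Delta e_k$. For every $\Delta>0$, the objective with $k$ fitted centers has a local minimum that clusters the noise: with probability $1-O((\log k/k)^{1/3})$, a data point keeps its label when its true center is subtracted from it. Every cell has mass $1/k$ up to a logarithmic factor.*

The true centers here are equidistant, the model is balanced and spherical, and the number of centers is correctly specified. Theorem 1 covers more general sparse configurations and allows exponentially many fitted centers.

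**Structure under unbounded influence.** If $\psi$ is unbounded, however slowly it grows, the decomposition of [1] holds at large separation (Theorem 2 and Corollary 1). A planar construction shows that the dependence of Theorem 2 on $k$ and $\psi$ is optimal (Theorem 3).

### 1.2 Related Work

Jin et al. [4] constructed bad local optima of the Gaussian mixture likelihood. The structure of all local optima was described in [1] for $k$-means and by Chen, Song, Xi and Zhang [2] for the likelihood. Hong et al. [3] built algorithms on this structure. These works concern the squared loss and its softened version. We know of no earlier structure theorem, or obstruction to one, for the other losses studied here.

Li and Cao [5] compare squared, linear and Huber objectives through the quality of their near-optimal solutions. Jana, Yang and Kulkarni [6] combine coordinatewise medians with Euclidean assignments, and report simulations in which $\ell_1$ assignments do worse. Lederman et al. [7] show that almost every partition is a fixed point of Lloyd's algorithm when the noise and dimension are large relative to the sample size. Our examples instead live in the population limit and have unbounded signal-to-noise ratio.

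Several ingredients of our proofs have precedents. Lemma 1 is a one-center form of the perturbation decomposition in [1], and bounding the size of a Voronoi boundary through second-order optimality is the central idea of that paper. Finding a local optimum by optimizing over a region appears in [4]. Comparing cells by relocating a center is standard in quantization [8]. The norm bound (7) is a relative of Chang's inequality and its entropy proof [11]. Our main new tool is the near-tie estimate (9), which controls the points near a cell's boundary by the mass of that cell, with constants free of the dimension and of the number of centers.

## 2 Problem Setup

### 2.1 Gaussian Mixture

Let $\beta_1^*,\dots,\beta_k^*\in\mathbb R^d$ be the true centers. A data point is
$$X=\beta_Y^*+Z,$$
where $Y$ is uniform on $[k]$ and $Z\sim\mathcal N(0,I_d)$ is independent of $Y$. We write $\mathbb P_s$ for probability given $Y=s$, and $\mathbb P(V)$ for $\mathbb P(X\in V)$. With $m\ge2$ fitted centers, the population objective is
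$$G(\beta):=\mathbb E\min_{i\in[m]}\ell(X-\beta_i).$$
The separation is $\Delta_{\min}:=\min_{s\ne s'}\|\beta_s^*-\beta_{s'}^*\|_\infty$.

### 2.2 Loss Functions

**Definition 1 (Admissible loss).** A loss is *admissible* if $h(t)=\int_0^t\psi$, where $\psi$ is odd, positive and concave on $(0,\infty)$, and $\psi(1)=1$.

All the losses in the introduction are admissible after normalization. Rescaling the data and the loss reduces a general noise variance to the unit case. Throughout, the loss is admissible, and $\psi$ acts on vectors coordinatewise.

### 2.3 Voronoi Sets

Let $\iota(x)$ be the smallest index $i$ minimizing $\ell(x-\beta_i)$. The Voronoi set, or cell, of $\beta_i$ is $V_i:=\{x:\iota(x)=i\}$, and its mass is $M_i:=\mathbb P(V_i)$. Cells need not be convex, and ties may have positive probability. We therefore work with the *margin*
$$\Gamma_i(x):=\min_{j\ne i}\ell(x-\beta_j)-\ell(x-\beta_i),$$
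which is nonnegative on $V_i$ and nonpositive elsewhere.

## 3 Main Results

### 3.1 Bounded Influence

A first sign of trouble appears in the one-dimensional ball model. Example 1 of [1] is a $k$-means local minimum in which two centers share three clusters, and it needs small separation. For $k$-medians the same pattern is stable at every separation.

**Proposition 1 (Two fit three).** *Let $h(t)=|t|$, and replace the Gaussian components by uniform distributions on intervals of radius $1$ centered at $-\Delta,0,\Delta$. For every $\Delta>2$, the point $(-\Delta+\frac12,\ \Delta-\frac12,\ 10\Delta)$ is a local minimum. It cuts the middle cluster in half.*

The proof is in Appendix A. This solution still locates two true centers. In higher dimension a local minimum can miss all of them.

Call the true centers *$(q,\delta)$-sparse* if each has at most $q$ nonzero coordinates and each coordinate is nonzero in at most $\delta k$ of them. The nonzero entries are unrestricted.

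**Theorem 1 (Uninformative local minima).** *Suppose $L:=\sup\psi<\infty$, and let $q\ge1$. There are $c,C>0$, depending only on $L$ and $q$, with the following property. If the true centers are $(q,\delta)$-sparse with $1/d\le\delta\le c$, and $2\le m\le e^{cd}$, then $G$ has a local minimum such that, for all $i\in[m]$ and $s\in[k]$:*

1. **(centers stay near the origin)** $\|\beta_i\|_\infty\le C$ *and* $\|\beta_i\|_2\le C\sqrt{\log m}$;
2. **(cells are nearly balanced)** $\dfrac{c}{m\log m}\le \mathbb P(V_i)\le \dfrac{C\log m}{m}$;
3. **(every cell is mixed)** $\mathbb P(Y=s\mid X\in V_i)\le C/k$;
4. **(the labels follow the noise)** $\mathbb P\big(\iota(X)\ne\iota(Z)\big)\le C(\delta\log m)^{1/3}$.

The proof is in Section 6. Since $\iota(Z)$ is independent of $Y$, part 4 bounds the total variation distance from $(Y,\iota(X))$ to an independent pair.

**Comparison with $k$-means.** Take $m=k\le d$ and $\beta_s^*=\Delta e_s$, so that $q=1$ and $\delta=1/k$. Fix a large $k$ and let $\Delta\to\infty$. Each of the three associations of [1] is then excluded:

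- By part 1, no fitted center is near a true center.
- By part 2, the mass of every cell stays bounded away from zero.
- The $k$ fitted centers cannot all be one-fit-many, because that would take $2k$ true centers.

Moreover $G(\beta)\ge h(\Delta-C)/2$, while $G(\beta^*)\le\mathbb E\ell(Z)$. The local minimum is thus arbitrarily worse than the ground truth.

**Over-parametrization and dimension.** In this example the bound in part 4 tends to zero whenever $\log m=o(k)$. Much smaller dimensions also suffice. For $d\le k$, put at most $\lceil k/d\rceil$ true centers on each coordinate axis, at distinct positive multiples of $\Delta$. We may take $\delta=2/d$, and for $m=k$ the bound tends to zero once $d/\log k\to\infty$.

**Limitations.** The constants from our proof are very poor, so Theorem 1 should be read asymptotically. It also uses the alignment of the true centers with the coordinate axes.

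### 3.2 Unbounded Influence

The next bound holds for every admissible loss and needs no separation.

**Theorem 2 (Distant centers do not split clusters).** *Let $K:=1000k\sqrt d$. At every local minimum of $G$, for all $i\in[m]$ and $s\in[k]$,*
$$
\min\{\mathbb P_s(V_i),\,1-\mathbb P_s(V_i)\}\cdot\psi\big(\|\beta_i-\beta_s^*\|_\infty\big)\le K .
$$

**Corollary 1 (Local minimum structures).** *Let $0<\varepsilon<1/\max(m,k)$, and suppose $\psi(\Delta_{\min}/2)>K/\varepsilon$. At every local minimum there are partitions $[m]=S_0\cup S_1\cup\dots\cup S_N$ and $[k]=S_1^*\cup\dots\cup S_N^*$, in which only $S_0$ may be empty, such that:*

- *for each $a\ge1$, at least one of $S_a$ and $S_a^*$ is a singleton, and*
$$\Big\|\sum_{s\in S_a^*}\psi(\beta_s^*-\beta_i)\Big\|_\infty\le \frac{3K}{\varepsilon}\qquad\text{for all } i\in S_a;$$
- $\mathbb P(V_i)\le\varepsilon$ *for all* $i\in S_0$.

Both are proved in Section 7. When $S_a^*=\{s\}$, the display bounds the distance from $\beta_i$ to $\beta_s^*$. Otherwise it says that $\beta_i$ nearly solves the estimating equation for the center of its group. For $k$-means, $\beta_i$ is within $3K/(\varepsilon|S_a^*|)$ of the group mean in each coordinate. Unlike in [1], neither the hypothesis nor the error involves the largest distance between true centers.

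**Tightness.** The dependence on $k$ and $\psi$ in Theorem 2 cannot be improved, even for well-separated mixtures.

**Theorem 3 (Matching example).** *For each $d\ge2$ there is $c_d>0$, independent of the loss, such that the following holds. If $R\ge\sqrt k$ and $\psi(R)\le c_dk$, then some mixture with $\Delta_{\min}\ge R-1$ has a local minimum with $m=k$ at which:*

- $\mathbb P_1(V_1),\mathbb P_1(V_2)\in[0.4,0.6]$, *although* $\|\beta_i-\beta_1^*\|_\infty\ge R-1$ *for all* $i$;
- *each of $V_1,V_2$ contains at least $99\%$ of each of at least $k/3$ other clusters.*

The proof is in Appendix B. For bounded $\psi$ and $k\ge L/c_d$, the radius $R$ can be arbitrarily large, so many-fit-many minima occur at arbitrary separation already in the plane.

To summarize, say that a loss has the *structure property* if for all $k\ge2$, $d\ge1$ and $\varepsilon>0$ there is $R<\infty$ with the following effect. Whenever $m=k$ and $\Delta_{\min}\ge R$, at every local minimum each true cluster either has a fitted center within distance $R$ of its center, or has at least $1-\varepsilon$ of its mass in one cell. Also let $R_\psi(k,d)$ be the supremum of $\|\beta_i-\beta_s^*\|_\infty$ over all mixtures, local minima with $m=k$, and pairs with $\mathbb P_s(V_i)\in[0.4,0.6]$.

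**Corollary 2 (Dichotomy).** *An admissible loss has the structure property if and only if $\psi$ is unbounded. In that case, for $d\ge2$ and $k$ large in terms of $d$,*
$$\tfrac12c_d\,k\le\psi\big(R_\psi(k,d)\big)\le2500\sqrt d\,k .$$

*Proof.* For bounded $\psi$, the property fails by Theorem 1 or Theorem 3. For unbounded $\psi$, choose $R$ with $\psi(R)>K/\min(\varepsilon,1/k)$, and apply Theorem 2 to the cell with the largest share of the cluster. The upper bound on $R_\psi$ is Theorem 2. For the lower bound, choose $R$ with $\psi(R)=c_dk$. By (1) below, $R\ge c_dk\ge\sqrt k$ and $\psi(R-1)\ge\psi(R)/2$, so Theorem 3 gives the claim. ∎

Thus $R_\psi$ has order $k$ for $k$-means, and equals $(\Theta_d(k))^{1/(p-1)}$ for the Minkowski loss.

## 4 Implications and Connections

**Algorithmic implications.** Split-and-merge methods such as [3] are justified by the presence of one-fit-many and many-fit-one associations at every bad local minimum. That justification carries over to losses with unbounded influence at sufficient separation, but not to $k$-medians or Huber clustering. Theorem 1 is an existence result. We do not claim that a particular initialization converges to these minima.

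**Finite samples.** We prove Theorem 1 by showing that *every* minimizer of $G$ over a certain cube lies in its interior and satisfies parts 1–4. On that cube, $\min_i\ell(x-\beta_i)-\ell(x)$ is bounded and Lipschitz in $\beta$, uniformly in $x$. The uniform law of large numbers therefore applies. Almost surely, minimizers of $G_n$ over the cube approach the set of these population minima and are eventually interior. They are then local minima of $G_n$.

## 5 Preliminary Properties of the Objective

### 5.1 Growth and Curvature of the Loss

Since $\psi$ is positive and concave on $(0,\infty)$, it is nondecreasing there and $\psi(t)/t$ is nonincreasing. Hence $h$ is even and convex. For $t>0$, $\lambda\ge1$ and real $y,u$,
$$
\psi(\lambda t)\le\lambda\psi(t),\qquad \min(1,t)\le\psi(t)\le\max(1,t),\qquad|\psi(y+u)-\psi(y)|\le2\psi(|u|). \tag{1}
$$
The last bound follows from subadditivity when $y$ and $y+u$ have the same sign. Otherwise both have absolute value at most $|u|$.

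Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$. The function $\bar h(b):=\mathbb Eh(\xi+b)$ is smooth and even, and
$$\bar h''(b)=\int\phi(u-b)\,d\psi(u)=\mathbb E\big[\xi\,(\psi(\xi+b)-\psi(b))\big].$$
The measure $d\psi$ gives mass $2$ to $[-1,1]$. Together with (1), this yields
$$2\phi(|b|+1)\le\bar h''(b)\le4. \tag{2}$$
Consequently the second difference $Q_t(y):=\frac12[h(y+t)+h(y-t)]-h(y)$ satisfies
$$Q_t\ge0,\qquad \mathbb E\,Q_t(\xi+b)\le2t^2. \tag{3}$$
If $\psi\le L$, then also $Q_t\le Lt$.

### 5.2 Moving One Center

Let $\chi_i=-1$ on $V_i$ and $\chi_i=1$ elsewhere. Inside probabilities and expectations, functions are evaluated at $X$ unless we say otherwise.

**Lemma 1.** *Suppose that replacing $\beta_i$ by $\beta_i+v$ does not decrease $G$. Put $W(x):=\ell(x-\beta_i)-\ell(x-\beta_i-v)$. Then*
$$0\le\mathbb E\big(\chi_iW-|\Gamma_i|\big)_+\le-\mathbb E[W\mathbf 1_{V_i}].$$

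*Proof.* The cost of $x$ is $\min_{j\ne i}\ell(x-\beta_j)-(\Gamma_i)_+$, and the move replaces $\Gamma_i$ by $\Gamma_i+W$. Checking $V_i$ and its complement separately, the change in cost is
$$(\Gamma_i)_+-(\Gamma_i+W)_+=-W\mathbf 1_{V_i}-(\chi_iW-|\Gamma_i|)_+ .$$
Its expectation is nonnegative. ∎

Since $X$ has a density, $b\mapsto\mathbb E[\ell(X-b)\mathbf 1_{V_i}]$ is differentiable for the fixed set $V_i$. At a local minimum, Lemma 1 therefore gives
$$\mathbb E[\psi(X-\beta_i)\mathbf 1_{V_i}]=0. \tag{4}$$

## 6 Proof of Theorem 1

**Proof strategy.** Let $\beta$ be any minimizer of $G$ over the cube $[-A,A]^{d\times m}$, where $A\ge2$ is chosen in Step 4. Inside this cube, changing one coordinate of a data point changes every margin by $O(A)$, however large that change is. We show that relaxing the margin by $O(A)$ enlarges a cell by at most a factor $e^{O(A)}$. On the other hand, a given coordinate of $X$ exceeds $A-1$ with probability at most $e^{-(A-1)^2/2}+\delta$. Such points are therefore a small minority in every cell, and with bounded influence they cannot hold a center on the boundary of the cube.

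**Notations.** The positive constants $C_A,c_A$ depend only on $A,L,q$ and may change between occurrences. We assume $\log m\le c_Ad$ with $c_A$ sufficiently small. As $m\ge2$, this also makes $d$ large in terms of $A$.

Put $D_i(x):=\ell(x-\beta_i)-\ell(x)$, so that $\Gamma_i=\min_{j\ne i}D_j-D_i$. The $r$-th summand of $D_i$ lies in $[-L|\beta_{ir}|,L|\beta_{ir}|]$. Hence, if $x$ and $x'$ agree outside a set $J$ of coordinates,
$$
|D_i(x)-D_i(x')|\le2L\sum_{r\in J}|\beta_{ir}|,\qquad|\Gamma_i(x)-\Gamma_i(x')|\le4LA|J|. \tag{5}
$$
For any random variable $T$ and any cell with $M_i>0$, Jensen's inequality gives
$$\mathbb E[T\mid V_i]\le\log\mathbb E[e^T\mid V_i]\le\log(1/M_i)+\log\mathbb Ee^T. \tag{6}$$

### Step 1 (norms of the centers)

The summands of $D_i(Z)$ are independent. By (2), the $r$-th has mean between $\phi(A+1)\beta_{ir}^2$ and $2\beta_{ir}^2$. By (5), $|D_i(X)-D_i(Z)|\le2LAq$. Hoeffding's lemma, with $\theta:=\phi(A+1)/L^2$, now gives
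$$
\log\mathbb Ee^{-\theta D_i}\le C_A-c_A\|\beta_i\|_2^2,\qquad\log\mathbb Ee^{D_i}\le C_A(1+\|\beta_i\|_2^2).
$$

Suppose $M_i>0$. Moving $\beta_i$ to the origin keeps $\beta$ in the cube, so $\mathbb E[-D_i\mid V_i]\ge0$ by Lemma 1. Applying (6) to $T=-\theta D_i$, we obtain
$$
\|\beta_i\|_2^2\le C_A\log(e/M_i),\qquad\mathbb E[-D_i\mid V_i]\le C_A\log(e/M_i). \tag{7}
$$
If $M_j\ge M_i>0$, then (6) with $T=D_j$, combined with (7), gives
$$\mathbb E[D_j-D_i\mid V_i]\le C_A\log(e/M_i). \tag{8}$$

### Step 2 (masses of the cells)

Let $F_i:=\{r:|\beta_{ir}|\le1\}$. Call a coordinate $r$ *usable for $(i,x)$* if $r\in F_i$ and $|x_r-\beta_{ir}|\ge1/8$. A usable coordinate can be moved by any $t\le1/16$ without leaving the cube. Moving it toward $x_r$ lowers $\ell(x-\beta_i)$ by at least $t\psi(1/16)\ge t/16$. Moving it away raises that loss by at least $t/16$.

Let $\mathcal E_i$ be the set of $x$ with $|x_r-\beta_{ir}|<1/8$ for more than $d/4$ coordinates. Given $Y$, these coordinate events are independent and each has probability below $0.1$. Hoeffding's inequality gives $\mathbb P(\mathcal E_i)\le e^{-d/25}$. If $|F_i|\ge3d/4$ and $x\notin\mathcal E_i$, at least $d/2$ coordinates are usable.

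Let $V_j$ be a heaviest cell and $V_i$ a lightest one, with $i\ne j$. Since $M_j\ge1/m$, (7) and our assumption on $m$ give $|F_j|\ge3d/4$ and $M_j\ge2e^{-d/25}$. Relocate $\beta_i$ to $\beta_j\pm e_r/16$, with a uniform sign and $r$ uniform in $F_j$.

Points of $V_i$ can still be served by $\beta_j$. Each point of $V_j\setminus\mathcal E_j$ saves at least $1/256$ with probability at least $1/4$. No point outside $V_i$ becomes more expensive. Minimality over the cube therefore implies
$$2^{-11}M_j\le\mathbb E[(D_j-D_i)\mathbf 1_{V_i}].$$
In particular $M_i>0$, and (8) gives
$$1/m\le M_j\le C_AM_i\log(e/M_i).$$

The function $x\log(e/x)$ increases on $(0,1]$ and $M_i\le1/m$, so $M_j\le C_A(\log m)/m$. Since $x\log(e/x)\le2\sqrt x$, we also have $\log(e/M_i)\le C_A\log m$, and hence $M_i\ge c_A/(m\log m)$. Together with (7), this proves parts 1 and 2.

After decreasing $c_A$, we may now assume that every $i\in[m]$ satisfies
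$$|F_i|\ge3d/4,\qquad L\log(1/M_i)\le d,\qquad e^{-d/25}\le M_i/d .$$

### Step 3 (near ties)

We claim that for every $i$, every integer $1\le n\le d/4$ and every $0<t\le1/16$,
$$
\mathbb P\Big(|\Gamma_i|\le\frac{nt}{32}\Big)\le\frac{M_i}{d}+64\cdot8^n M_i\Big(4t+\frac{L\log(1/M_i)}{d}\Big). \tag{9}
$$

Choose a uniformly random $n$-subset of $F_i$, and move each of these coordinates of $\beta_i$ by $\pm t$ with independent uniform signs. Every such move stays in the cube, so we may average Lemma 1 over the move.

Consider first the middle term of Lemma 1, at a fixed $x\notin\mathcal E_i$. All chosen coordinates are usable with probability at least $4^{-n}$. With conditional probability $2^{-n}$, all signs point away from $x$ if $x\in V_i$, or toward $x$ if $x\notin V_i$. In that event $\chi_iW\ge nt/16$. The average of the middle term is thus at least
$$8^{-n}\,\frac{nt}{32}\Big[\mathbb P\Big(|\Gamma_i|\le\frac{nt}{32}\Big)-e^{-d/25}\Big].$$

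For the right-hand term, put $T:=\sum_{r=1}^dQ_t(X_r-\beta_{ir})$. The average of $-W$ is at most $nT/|F_i|\le2nT/d$. Given $Y$, the summands of $T$ are independent, lie in $[0,Lt]$, and have means at most $2t^2$ by (3). Using $e^y\le1+2y$ on $[0,1]$, we get $\log\mathbb Ee^{T/(Lt)}\le4dt/L$. By (6), the average of the right-hand term is at most
$$\frac{2n}{d}M_i\big(Lt\log(1/M_i)+4dt^2\big).$$
Comparing the two bounds proves (9).

Put $a_0:=4LAq$. Apply (9) with $t=1/16$ and $n=\lceil1536a_0\rceil$, which is at most $d/4$ for small $c_A$. Since $\{\Gamma_i>0\}\subseteq V_i$,
$$\mathbb P(\Gamma_i\ge-3a_0)\le(2+80\cdot8^n)M_i\le\Lambda M_i,\qquad\Lambda:=e^{C_0LAq},$$
where $C_0$ is a *universal* constant. For any $s$, the vectors $\beta_s^*+Z$ and $X$ differ in at most $2q$ coordinates. By (5), their margins differ by at most $2a_0$. Hence
$$\mathbb P_s(\Gamma_i\ge-a_0)\le\Lambda M_i\qquad\text{for all } i,s. \tag{10}$$
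In particular $\mathbb P_s(V_i)\le\Lambda M_i$, and Bayes' rule gives part 3.

### Step 4 (the minimizer is interior)

Fix $i$ and a coordinate $r$. Suppose $\beta_{sr}^*=0$, and under $\mathbb P_s$ let $X'$ be $X$ with coordinate $r$ resampled. Then $X'$ has the same law as $X$ and is independent of $X_r$. By (5), $X\in V_i$ implies $\Gamma_i(X')\ge-a_0$. So (10) gives
$$\mathbb P_s\big(X\in V_i,\ |X_r|>A-1\big)\le2e^{-(A-1)^2/2}\Lambda M_i .$$
For the at most $\delta k$ remaining values of $s$, use $\mathbb P_s(V_i)\le\Lambda M_i$. Averaging over $s$,
$$\pi_{ir}:=\mathbb P\big(|X_r|>A-1\mid V_i\big)\le e^{C_0LAq}\big(2e^{-(A-1)^2/2}+\delta\big).$$

Now choose $A=A(L,q)$ large, and then the upper bound $c$ on $\delta$ small, so that $\pi_{ir}\le1/(4L)$. From here on all constants depend only on $L$ and $q$.

Suppose $\beta_{ir}=A$. The derivative of $b\mapsto\mathbb E[h(X_r-b)\mid V_i]$ at $b=A$ is
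$$\mathbb E[\psi(A-X_r)\mid V_i]\ge(1-\pi_{ir})-L\pi_{ir}\ge\tfrac12 .$$
A small inward move then has $\mathbb E[W\mathbf 1_{V_i}]>0$, contradicting Lemma 1. The case $\beta_{ir}=-A$ is symmetric. Thus $\beta$ is interior to the cube and is a local minimum of $G$.

### Step 5 (the labels follow the noise)

Define $w_i(s):=2L\sum_{r:\beta_{sr}^*\ne0}|\beta_{ir}|$, which is at most $a_0/2$. By (5), $|D_i(X)-D_i(Z)|\le w_i(Y)$. Cauchy–Schwarz, sparsity and part 1 give
$$\mathbb E\,w_i(Y)^2\le4L^2q\,\delta\,\|\beta_i\|_2^2\le C\delta\log m. \tag{11}$$

Suppose $\iota(X)=i$ and $\iota(Z)=j\ne i$. Since $D_j(Z)\le D_i(Z)$,
$$0\le\Gamma_i(X)\le D_j(X)-D_i(X)=-\Gamma_j(X)\le w_i(Y)+w_j(Y)\le a_0 .$$
For any $a>0$, either $|\Gamma_i(X)|\le2a$ or one of $w_i(Y),w_j(Y)$ exceeds $a$. Therefore
$$
\mathbb P\big(\iota(X)\ne\iota(Z)\big)\le\sum_i\mathbb P(|\Gamma_i|\le2a)+\sum_i\mathbb P\big(w_i(Y)>a,\ \Gamma_i\ge-a_0\big).
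$$

Let $a\le2^{-10}$. By (9) with $n=1$ and $t=64a$, the first sum is at most $C(a+(\log m)/d)$. Conditioning on $Y$ and using (10) and (11), the second sum is at most
$$\sum_i\Lambda M_i\,\mathbb P(w_i(Y)>a)\le C\delta(\log m)/a^2 .$$
Take $a=(\delta\log m)^{1/3}$ and recall that $1/d\le\delta$. If this value of $a$ exceeds $2^{-10}$, part 4 holds trivially with $C\ge2^{10}$. This proves part 4 and the theorem. ∎

## 7 Proofs of Theorem 2 and Corollary 1

We need two lemmas.

**Lemma 2.** *If $T>0$ and $\ell(y)\le d\,h(T)$, then $\|\psi(y)\|_2\le\sqrt d\,\psi(T)$.*

*Proof.* Let $\kappa\ge0$ be the right derivative of $\psi$ at $T$. The even function $\psi^2-2\kappa h$ is locally Lipschitz on $(0,\infty)$, with derivative $2\psi\cdot(\psi'-\kappa)$ almost everywhere. Its value at $0$ is at most its right limit there. By concavity of $\psi$, it is maximized at $T$. Summing over coordinates,
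$$\|\psi(y)\|_2^2\le d\,\psi(T)^2+2\kappa\big(\ell(y)-d\,h(T)\big)\le d\,\psi(T)^2. \qquad ∎$$

**Lemma 3.** *Let $\nu$ be the law of $X$ under $\mathbb P_s$, conditioned on an axis-parallel cube centered at $\beta_s^*$. For a Borel set $B$ with Euclidean $u$-neighborhood $B^u$,*
$$\liminf_{u\downarrow0}\frac{\nu(B^u)-\nu(B)}u\ge\sqrt{2/\pi}\,\min\{\nu(B),1-\nu(B)\}.$$

*Proof.* The Gaussian isoperimetric inequality [12] states that $\gamma(B^u)\ge\Phi(\Phi^{-1}(\gamma(B))+u)$ for the standard Gaussian measure $\gamma$. Since $\phi\circ\Phi^{-1}$ is concave, the asserted bound holds for $\gamma$. It passes to images of $\gamma$ under $1$-Lipschitz maps.

Up to translation, $\nu$ is the image of $\gamma$ under the coordinatewise map $\tau$ defined by $\Phi(\tau(z))-\frac12=p\,(\Phi(z)-\frac12)$, where $p$ is the Gaussian mass of the cube's side interval. As $|\tau(z)|\le|z|$, we have $0<\tau'(z)=p\,\phi(z)/\phi(\tau(z))\le1$. ∎

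### 7.1 Proof of Theorem 2

Let $R:=\|\beta_i-\beta_s^*\|_\infty$, attained at coordinate $r$. We may assume $\psi(R)>\sqrt d$, and then $R\ge\psi(R)>\sqrt d$ by (1). Let $\Omega:=\beta_s^*+[-R/2,R/2]^d$.

Move $\beta_i$ by $\pm te_r$, where $t\le R/4$ is small enough that neither move decreases $G$. Put $a:=t\psi(R)/8$. For every $x\in\Omega$, one of the two moves has $\chi_iW\ge t\psi(R/4)\ge2a$. Averaging Lemma 1 over the two moves and using (3),
$$\frac a{2k}\,\mathbb P_s\big(\Omega\cap\{|\Gamma_i|\le a\}\big)\le\mathbb E\,Q_t(X_r-\beta_{ir})\le2t^2 .$$
Hence, for all small $a>0$,
$$\mathbb P_s\big(\Omega\cap\{|\Gamma_i|\le a\}\big)\le\frac{256\,k\,a}{\psi(R)^2}. \tag{12}$$

The function $g(x):=\ell(x-\beta_i)-\min_j\ell(x-\beta_j)$ is locally Lipschitz. It vanishes on $V_i$ and equals $|\Gamma_i|$ elsewhere. Almost everywhere, its gradient is $\psi(x-\beta_i)-\psi(x-\beta_{\iota(x)})$. On $\Omega$ we have
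$$\ell(x-\beta_{\iota(x)})\le\ell(x-\beta_i)\le d\,h(3R/2).$$
By Lemma 2 and (1), $g$ is therefore $3\sqrt d\,\psi(R)$-Lipschitz on the convex set $\Omega$.

It follows that every point of $\Omega\setminus V_i$ within distance $u$ of $\Omega\cap V_i$ satisfies $|\Gamma_i|\le3\sqrt d\,\psi(R)u$. Combining (12) with Lemma 3 for $B=\Omega\cap V_i$,
$$\min\{\mathbb P_s(\Omega\cap V_i),\ \mathbb P_s(\Omega\setminus V_i)\}\le\sqrt{\frac\pi2}\cdot\frac{768k\sqrt d}{\psi(R)}\le\frac{963k\sqrt d}{\psi(R)}.$$
Finally,
$$\mathbb P_s(\Omega^c)\le2de^{-R^2/8}\le2R^2e^{-R^2/8}\le19/R\le19/\psi(R).$$
Adding the last two bounds proves the theorem. ∎

### 7.2 Proof of Corollary 1

Write $p_{is}:=\mathbb P_s(V_i)$. Call a pair $(i,s)$ *near* if $\psi(\|\beta_i-\beta_s^*\|_\infty)\le K/\varepsilon$, and *far* otherwise. By the separation assumption, each $i$ is near at most one $s$.

Join $i$ to $s$ by an edge if $p_{is}\ge\varepsilon$. Every $s$ has an edge, since $\varepsilon<1/m$. By Theorem 2, a far edge has $p_{is}>1-\varepsilon$, so it is the only edge at $s$. Form the groups as follows.

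1. Centers with no edge form $S_0$. Their cells have mass at most $\varepsilon$.
2. A center with an edge but no far edge has exactly one edge. Group these centers by its endpoint $s$, and set $S_a^*=\{s\}$. The required bound holds because the edges are near.
3. A center $i$ with a far edge forms its own group, and $S_a^*$ consists of the endpoints of its far edges.
4. Any $s$ still unassigned has a near edge to a center from item 3. Add $s$ to the group of one such center.

These groups partition both index sets. It remains to check the bound for a center $i$ from item 3. By (4) and (1),
$$\Big\|\sum_{s=1}^kp_{is}\,\psi(\beta_s^*-\beta_i)\Big\|_\infty\le2k\,\mathbb E\psi(|\xi|)\le4k .$$
Replace each $p_{is}$ by the indicator of $s\in S_a^*$. For a far pair, the coefficient changes by $\min(p_{is},1-p_{is})$, so the term changes by at most $K$ in norm. The near term, if there is one, changes by at most $K/\varepsilon$. The total is at most $4k+kK+K/\varepsilon\le3K/\varepsilon$. ∎

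## 8 Conclusion

Among admissible coordinatewise losses, the structure found in [1] holds exactly when the influence function is unbounded. With bounded influence, a cluster that is distinguished by a few coordinates can be treated as contamination by every cell at once, and a local minimum can then be almost independent of the ground truth.

Three questions remain open. We do not know the smallest $k$ for which $k$-medians has such minima, nor whether standard initializations reach them. For the rotation-invariant loss $\|y\|_2$, Proposition 1 shows that clusters can be split at any separation, but our construction of uninformative minima does not apply.

## Appendix A: Proof of Proposition 1

Near the given point, the third center receives no mass. Write $\beta_1=-\Delta+\frac12+u_1$ and $\beta_2=\Delta-\frac12+u_2$, and put $\bar u=(u_1+u_2)/2$. For $U$ uniform on $[-1,1]$ and $|b|\le1$, we have $\mathbb E|U-b|=(1+b^2)/2$. So for small $u_1,u_2$, the three clusters cost
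$$\frac{1+(\frac12+u_1)^2}2,\qquad\frac{\beta_2-\beta_1}2-\frac{1+\bar u^2}2,\qquad\frac{1+(\frac12-u_2)^2}2 .$$
The linear terms cancel, leaving
$$3G=\text{constant}+\tfrac12(u_1^2+u_2^2)-\tfrac18(u_1+u_2)^2 .$$
This quadratic form is positive definite. ∎

## Appendix B: Proof of Theorem 3

The idea is to hold two centers in place with many clusters each, and to let them share a cluster at the origin. The other $k-2$ centers are placed far away.

Since $\psi(R)\ge1$, a small $c_d$ forces $k$ and $R$ to be large. Below, $o(\cdot)$ refers to $R\to\infty$ with $d$ fixed, uniformly in the loss and in $k\le R^2$.

**The mixture.** Let $n'$ be an integer depending only on $d$, chosen below. Put $N:=\lfloor(k-4-2n')/4\rfloor$ and $n:=2N+1\ge k/3$. For $\alpha\in[R-1,R+1]$, define
$$\mathcal T^+:=\{\alpha e_1+jRe_2:|j|\le N\}\cup\{(j+2)Re_1:1\le j\le n'\},$$
where $j$ ranges over integers. Let $\mathcal T^-$ be the reflection of $\mathcal T^+$ in $\{x_1=0\}$.

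The true centers are $\beta_1^*=0$, the points of $\mathcal T^\pm$, and between one and four *remote* centers $\tau e_1+jRe_2$ that bring the total to $k$. For large $\tau$, we have $\Delta_{\min}\ge R-1$.

**The cost with a fixed assignment.** Let $H(b_1,b_2)$ be the sum, over the non-remote clusters, of the expected loss to the better of $b_1,b_2$. Let $U(b_1,b_2)\ge H(b_1,b_2)$ be the same sum under the following fixed assignment. The clusters of $\mathcal T^+$ and the half $\{x_1>0\}$ of the origin cluster go to $b_1$, and everything else goes to $b_2$.

The function $U$ is convex and differentiable. At $b^0:=(Re_1,-Re_1)$, its derivative in the first coordinate of $b_1$ is
$$n\,\bar h'(R-\alpha)-\sum_{j=1}^{n'}\bar h'\big((j+1)R\big)+\mathbb E\big[\psi(R-\xi)\mathbf 1_{\xi>0}\big].$$
By (1), the last two terms total at most $C_d\psi(R)$ in absolute value. By (2), the first term covers $[-2\phi(2)n,\,2\phi(2)n]$ as $\alpha$ varies. For small $c_d$, we can therefore choose $\alpha$ to make the derivative vanish. Symmetry then gives $\nabla U(b^0)=0$.

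Write $b_i=b_i^0+(u_i,w_i)$, with $u_i\in\mathbb R$ and $w_i\in\mathbb R^{d-1}$. Let $\mathcal D$ be the ball $\|u\|_2^2+\|w\|_2^2\le\rho^2$, where $\rho:=R^{-4}$. By (2), $\bar h''\ge2\phi(3)$ on $[-2,2]$. The $n$ clusters in each column supply this curvature in $u_i$, and the $n'$ clusters farther out on each half-axis supply it in $w_i$. Hence, on $\mathcal D$,
$$U(b)\ge U(b^0)+\phi(3)\big(n\|u\|_2^2+n'\|w\|_2^2\big). \tag{13}$$

**The gain from reassignment.** Let $f(x):=\ell(x-b_2)-\ell(x-b_1)$. A point that prefers the center it was not assigned to contributes $|f|$ to $U-H$. Write $f=f_1(x_1)+f_2(x_2,\dots,x_d)$. The function $f_1$ is nondecreasing, and for $b\in\mathcal D$, (1) gives
$$
f_1'\ge\frac{\psi(R)}2\ \text{ on }[-R/2,R/2],\qquad|f_1(0)|\le3\psi(R)\|u\|_2,\qquad|f_2|\le C_d\|w\|_2\Big(1+\max_{r\ge2}|x_r|\Big).
$$

Take $x=\mu+Z$ with $\mu\in\mathcal T^+$ and $\|Z\|_\infty\le R/4$. Then $x_1\ge R/2$ and $\|x\|_\infty\le2R^3$. So $f_1\ge R/8$ and $|f_2|\le C_d/R$, and the point strictly prefers $b_1$. The same holds for $\mathcal T^-$ and $b_2$. For arbitrary $Z$, we have $|f|\le C_d(R^3+\|Z\|_\infty)^2$. By Cauchy–Schwarz and the Gaussian tail bound, all these clusters together contribute at most $C_dR^8e^{-R^2/64}=o(\rho^2)$ to $U-H$.

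For the origin cluster, put $B:=|f(0,Z_2,\dots,Z_d)|$, which is independent of $Z_1$. Suppose a point weakly prefers the center it was not assigned to. Monotonicity in $x_1$ then gives $|f|\le B$, and either $|Z_1|\le2B/\psi(R)$ or $|Z_1|>R/2$. This event has probability $o(1)$, and it contributes at most
$$\frac{2\,\mathbb EB^2}{\psi(R)}+2e^{-R^2/8}\,\mathbb EB\le36\psi(R)\|u\|_2^2+C_d'\|w\|_2^2+o(\rho^2),$$
where $C_d'$ does not depend on $n'$.

Choose $n'$ with $\phi(3)n'\ge C_d'+1$. Then take $c_d$ small enough that $\phi(3)n\ge36\psi(R)+1$ and all earlier requirements hold. By (13),
$$H(b)\ge U(b^0)+\rho^2/2\ge H(b^0)+\rho^2/2\qquad\text{for all } b\in\partial\mathcal D. \tag{14}$$

**The remaining centers.** Let $H'(\zeta)$ be the total cost of the remote clusters when they are served by the $k-2$ centers $\tau e_1+\zeta_i$. It does not depend on $\tau$. Its set of global minimizers is nonempty and bounded, by the following argument of Pollard [13].

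Let $v_j$ be the infimum of the cost with $j$ centers, and set $v_0=\infty$. If $v_{j-1}$ is attained or $j=1$, then $v_j<v_{j-1}$, because a center at a new location captures positive mass. By Fatou's lemma, any sequence of $j$-tuples whose norm tends to infinity has lower limiting cost at least $v_{j-1}$. So minimizing sequences are bounded and $v_j$ is attained. Induction gives the claim.

Let $\mathcal B$ be a closed cube containing all minimizers of $H'$ in its interior. For each fixed noise vector and all large $\tau$, the remote clusters use only remote centers and the other clusters use only $b_1,b_2$, uniformly on $\mathcal D\times\mathcal B$. By dominated convergence, $kG\to H+H'$ uniformly on $\mathcal D\times\mathcal B$ as $\tau\to\infty$.

By (14) and the choice of $\mathcal B$, for large $\tau$ any minimizer of $G$ on this product is interior, and is therefore a local minimum. On each non-remote cluster, its cells agree with the fixed assignment outside a set of probability at most $0.01$. All of its centers are at $\ell_\infty$ distance at least $R-1$ from the origin. These facts give both assertions of the theorem. ∎
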